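\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\RE}{\mathfrak{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\par\noindent\textbf{\emph{Proof:}}\ }{\hfill$\square$\par\medskip}

\title{The Worst-case Tolerance of Multi-topic Opinion Dynamics\\ to Stubborn Individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Model 1 of Ye, Trinh, Lim, Anderson and Ahn, individuals pass their opinions on several topics through a common logic matrix before exchanging them. Those authors showed that a network which reaches a consensus still converges under sufficiently small stubbornness, without saying how small. We determine the worst case, up to constants in the exponent. Fix a logic matrix that satisfies their standing assumption and has an eigenvalue outside $[0,1]$. Consider weighted directed networks of $n$ individuals that have a spanning tree and Laplacian spectral radius at most $r$, where $r$ is below a constant. If $nr^3$ is small, no stubbornness can prevent convergence. If $nr^3$ is large, stubbornness up to $\exp(-Knr^3)$ is harmless on every such network, whereas on some strongly connected network one individual with any stubbornness above $\exp(-cnr^3)$ makes the opinions diverge. All constants depend only on the logic matrix. After rescaling, the same law holds for nearly equal stubbornness. The guarantee follows from a resolvent estimate for all Laplacians, whose exponent is the sum of the cubed moduli of the eigenvalues. The examples show that this estimate is sharp, and are built from the zeros of an entire function of order three.
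\end{abstract}

\noindent\emph{Key words:} opinion dynamics; stubborn individuals; directed Laplacian; resolvent; robust stability

\section{Introduction}

Linear models of opinion dynamics usually combine averaging over a network \cite{degroot} with an attachment of each individual to his or her initial opinion, called stubbornness \cite{taylor,fj}. For a single topic, stubbornness acts as damping and never causes instability. Logical dependence between topics was added to the discrete-time model in \cite{parsegov,friedkin}.

Ye, Trinh, Lim, Anderson and Ahn \cite{ye} proposed two continuous-time versions. In their Model 1 the logic matrix also acts on the opinions being exchanged, and the system can be unstable. Without stubbornness, the eigenvalues of the Laplacian and of the logic matrix decide whether a consensus is reached \cite[Theorem 2]{ye}. If it is, convergence persists when the stubbornness is sufficiently small or sufficiently close to uniform \cite[Theorem 3]{ye}. Convergence also holds when everyone is sufficiently stubborn \cite[Lemma 3]{ye}. These statements give no thresholds, and \cite{ye} lists stubborn individuals in Model 1 as a subject for further work. We ask how far the three statements can be improved, given the size of the network and of its Laplacian eigenvalues.

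It is well known that diagonal damping can destabilise a stable matrix \cite{cross}, and that eigenvalues of non-normal matrices can be very sensitive \cite{te}. The issue is how much of this sensitivity is compatible with the sign pattern of a Laplacian. The closest published results compare the largest weighted degree with the spectral radius. Glynn and Infanger \cite{gi} show that the two typically have the same order. A theorem of Drnov\v{s}ek \cite{drnovsek} implies that their ratio is $O(\sqrt n)$. Gregosiewicz \cite{greg} shows that it is unbounded, by repeatedly adding states to a Markov chain and choosing the rates at which the chain returns from them. A small degree rules out instability altogether. Once instability is possible, however, the amount of stubbornness needed to cause it depends on the resolvent, and this is the quantity studied here.

\subsection{Contributions of This Paper}

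We first prove that every Laplacian $\Lap$ satisfies
\[
\|(z\m I-\Lap)^{-1}\|_\infty\le \frac{K}{|z|}\exp\Big(K\sum_i\frac{|\lambda_i(\Lap)|^3}{|z|^3}\Big)
\]
whenever $z\neq0$ and $|z|$ is at least twice the spectral radius. The constant $K$ is absolute (Theorem~\ref{thm:res}). We then construct Laplacians for which an exponentially small change in one diagonal entry moves an eigenvalue as far as this estimate permits, up to constants (Theorem~\ref{thm:fragile}).

These results settle the worst case for Model 1 in the following sense. Let the logic matrix satisfy Assumption~\ref{as:C} below and have an eigenvalue outside $[0,1]$. Let all stubbornness values lie in $[\alpha,\alpha+\delta]$, and let the spectral radius be at most $(1+\alpha)r$, with $r$ below a constant. The largest $\delta$ that is safe for all networks of $n$ individuals with a spanning tree is infinite when $nr^3$ is small, and is
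\[
(1+\alpha)\exp\big(-\Theta(nr^3)\big)
\]
when $nr^3$ is large (Corollary~\ref{cor:main}). Changing the stubbornness of one individual is enough to attain this order.

Section~\ref{sec:back} states the problem. Section~\ref{sec:safe} proves the guarantee and Section~\ref{sec:ex} constructs the matching networks. Section~\ref{sec:con} concludes.

\section{Background and Formal Problem Statement}\label{sec:back}

We write $\ee_i$ for the canonical basis vectors and $\jmath=\sqrt{-1}$. Inequalities between vectors or matrices are entrywise. A square matrix $\m X$ has eigenvalues $\lambda_i(\m X)$, spectral radius $\rho(\m X)$, and largest absolute row sum $\|\m X\|_\infty$. A $Z$-matrix is a real matrix with nonpositive off-diagonal entries. The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

Besides basic complex analysis, Ger\v{s}gorin's theorem and the Perron--Frobenius theorem, we use three standard facts.
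\begin{enumerate}
\item[(F1)] If $(x_l)$ and $(y_l)$ are nonnegative nonincreasing sequences of the same finite length, and $x_1\cdots x_k\le y_1\cdots y_k$ for all $k$, then $\sum x_l^4\le\sum y_l^4$ \cite[Section 3.3]{hj}.
\item[(F2)] A sequence of harmonic functions on a disc that is uniformly bounded above, and bounded below at one point, has a subsequence converging locally uniformly to a harmonic function \cite[Section 1.3]{ransford}.
\item[(F3)] Let $V$ be a closed disc and $H$ a compact set, both in the interior of a closed disc $U$. There is $\omega>0$ such that every polynomial $q$ with $|q|\le e^{A}$ on $U$ and $|q|\le e^{-A'}$ on $V$, where $A,A'\ge0$, satisfies $|q|\le e^{A-\omega A'}$ on $H$. This is a case of the two-constants theorem \cite[Section 4.3]{ransford}.
\end{enumerate}

\subsection{Graph Theory}

A network of $n$ individuals is a directed graph with weights $a_{ij}\ge0$ and $a_{ii}=0$, where $a_{ij}>0$ means that $i$ listens to $j$. Its Laplacian $\Lap$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and degrees $l_{ii}=\sum_j a_{ij}$. Thus the Laplacians are exactly the $Z$-matrices with zero row sums. Put
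\[
\bar l=\max_i l_{ii},\qquad S(\Lap)=\sum_{i=1}^n|\lambda_i(\Lap)|^3\le n\rho(\Lap)^3 .
\]
The eigenvalues of $\Lap$ lie in the disc $|z-\bar l|\le\bar l$, and $h(h\m I+\Lap)^{-1}$ is row-stochastic for $h>0$.

If the graph has a directed spanning tree, then $\Lap$ can be ordered to be block lower triangular. The first diagonal block $\Lap_{11}$ is the irreducible Laplacian of the root nodes, and the second is denoted $\Lap_{22}$. For nonnegative diagonal $\m D$, the matrix $-(\Lap_{22}+\m D)$ is Hurwitz, and so is $-(\Lap_{11}+\m D)$ if $\m D\ne\m 0$ \cite[Section 2.1]{ye}.

\subsection{Opinion Dynamics Model and Problem Statement}

Individual $i$ has opinions $\m x_i\in\mathbb R^d$ on $d$ topics and stubbornness $b_i\ge0$. Given a logic matrix $\m C\in\mathbb R^{d\times d}$, Model 1 of \cite{ye} is
\begin{equation}\label{eq:model}
\dot{\m x}_i=\sum_j a_{ij}\m C(\m x_j-\m x_i)+(\m C-\m I)\m x_i+b_i(\m x_i(0)-\m x_i).
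\end{equation}
With $\m B=\diag(b_i)$, the stacked opinions obey
\[
\dot{\m x}=\m H\m x+(\m B\otimes\m I)\m x(0),\qquad \m H=(\m I-\Lap)\otimes\m C-(\m I+\m B)\otimes \m I .
\]
Triangularising $\m C$ shows that the spectrum of $\m H$ is the union, over the eigenvalues $\lambda$ of $\m C$, of the spectra of
\begin{equation}\label{eq:Hl}
\m H_\lambda=(\lambda-1)\m I-\lambda\Lap-\m B .
\end{equation}
We use the spectral part of the standing assumption of \cite{ye}.

\begin{assumption}\label{as:C}
The number $1$ is a semi-simple eigenvalue of $\m C$, and every other eigenvalue has real part less than $1$.
\end{assumption}

The system \emph{converges} if $\m x(t)$ has a limit for every $\m x(0)$. It \emph{diverges} if $\m x(t)$ is unbounded for almost every $\m x(0)$. It diverges whenever $\m H$ has an eigenvalue $s$ with $\RE(s)>0$. Indeed, for a corresponding left eigenvector $\m v^\top$,
\[
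\m v^\top\dot{\m x}(t)=e^{st}\,\m v^\top(s\m I+\m B\otimes\m I)\m x(0),
\]
and $s\m I+\m B\otimes\m I$ is invertible.

For $\alpha\ge0$, define the \emph{tolerance} of the network at level $\alpha$ by
\[
\tau(\Lap,\alpha)=\sup\{\delta\ge0:\ \eqref{eq:model}\text{ converges whenever }\alpha\le b_i\le\alpha+\delta\text{ for all }i\}.
\]
The three regimes of \cite{ye} correspond to $\tau(\Lap,0)>0$, to $\tau(\Lap,\alpha)>0$ for $\alpha>0$, and to $\tau(\Lap,\alpha)=\infty$ for large $\alpha$. Our problem is to find the least possible tolerance, given $n$ and a bound on $\rho(\Lap)$.

\section{Stubbornness That Every Network Tolerates}\label{sec:safe}

\subsection{A Resolvent Estimate for Laplacians}

The sign pattern of $\Lap$ enters through the following inequality, which is an equality for a directed triangle with all weights equal to $h$.

\begin{lemma}\label{lem:trace}
If $\Lap$ is a Laplacian with $\bar l\le h$, then $3\sum_i l_{ii}^4\le 8h\tr\Lap^3-\tr\Lap^4\le 10hS(\Lap)$.
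\end{lemma}
\begin{pf}
The second inequality follows from $\rho(\Lap)\le2h$. For the first, scale so that $h=1$. Write $q_i=l_{ii}$, $\m Q=\diag(q_i)$ and $\Lap=\m Q-\m A$. Then $\m A=\m Q\m P$, where $\m P\ge0$ has zero diagonal and row sums at most $1$. Put $\pi_{ijk}=P_{ij}P_{jk}P_{ki}$ and define the nonnegative numbers
\[
X=\sum_i q_i^3\big(1-(\m P^3)_{ii}\big),\qquad
Y=\sum_{i,j,k}\pi_{ijk}\Big(\frac{q_i^3+q_j^3+q_k^3}{3}-q_iq_jq_k\Big),\qquad
Z=\tr \m Q\m A^2 .
\]
Since $\m A$ has zero diagonal,
\begin{align*}
\tr\Lap^3&=\textstyle\sum_i q_i^3+3Z-\tr\m A^3=X+Y+3Z,\\
\tr\Lap^4&=\textstyle\sum_i q_i^4+4\tr\m Q^2\m A^2+2\tr(\m Q\m A)^2-4\tr\m Q\m A^3+\tr\m A^4 .
\end{align*}
The second and third terms of $\tr\Lap^4$ sum to at most $6Z$. Also $(\m P^4)_{ii}\le\sum_{j\ne i}(\m P^3)_{ij}\le1-(\m P^3)_{ii}$. The arithmetic--geometric mean inequality therefore gives $\tr\m A^4\le\sum_iq_i^4(\m P^4)_{ii}\le X$. Finally, for $x,y,z\in[0,1]$ and with cyclic sums,
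\begin{align*}
x^4+y^4+z^4-xyz(x+y+z)&=\tfrac12\textstyle\sum(x-y)^2\big((x+y)^2+z^2\big)\\
&\le(x+y+z)\textstyle\sum(x-y)^2=2(x^3+y^3+z^3-3xyz).
\end{align*}
Hence $\tr\m Q\m A^3\ge\sum_iq_i^4(\m P^3)_{ii}-2Y\ge\sum_iq_i^4-X-2Y$. Together these bounds give
\[
\tr\Lap^4\le-3\textstyle\sum_iq_i^4+5X+8Y+6Z\le-3\sum_iq_i^4+8\tr\Lap^3 .
\]
\end{pf}

The next proof uses regularised determinants, as in Carleman's resolvent inequality; see \cite[Chapter 9]{simon} for these determinants. It also uses Schneider's idea of bounding products of eigenvalues by products of row sums \cite{schneider}.

\begin{theorem}\label{thm:res}
There is an absolute constant $K$ such that, for every Laplacian $\Lap$ and every $z\ne0$ with $|z|\ge2\rho(\Lap)$,
\begin{equation}\label{eq:res}
\|(z\m I-\Lap)^{-1}\|_\infty\le K|z|^{-1}\exp\big(KS(\Lap)/|z|^3\big).
\end{equation}
\end{theorem}
\begin{pf}
Scale so that $|z|=1$, and write $S=S(\Lap)$. We first remove the large degrees. The matrix $\Lap'=2\Lap(2\m I+\Lap)^{-1}=2\m I-4(2\m I+\Lap)^{-1}$ is a Laplacian with degrees at most $2$. Each eigenvalue $\mu$ of $\Lap$ becomes $2\mu/(2+\mu)$, of modulus at most $|\mu|$. Put $z'=2z/(2+z)$, so that $|z'|\ge2/3$, and put $\m X=\Lap'/z'$. Then $\rho(\m X)\le3/4$ and
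\[
(z\m I-\Lap)^{-1}=2z^{-1}(2\m I+\Lap)^{-1}(\m I-\m X)^{-1}.
\]
It suffices to show that $\|(\m I-\m X)^{-1}\|_\infty\le Ke^{KS}$. Let $r_1\ge\dots\ge r_n$ be the absolute row sums of $\m X$. Then $r_1\le6$, and Lemma~\ref{lem:trace} applied to $\Lap'$ gives $\sum r_l^4\le KS$. Also $\sum|\lambda_l(\m X)|^4\le KS$.

Fix $i$ and a complex vector $\m u$ with $\|\m u\|_\infty\le1$, and let $\m X'=\m X+\m u\ee_i^\top$. Expand the exterior product of $k$ rows of $\m X'$. Terms that contain $\ee_i^\top$ twice vanish. So every absolute row sum of the $k$th compound matrix of $\m X'$ is at most
\[
r_1\cdots r_{k-1}(r_k+k)\le12\,(2r_1)\cdots(2r_{k-1}).
\]
This bounds the modulus of the product of any $k$ eigenvalues of $\m X'$. By (F1), $\sum|\lambda_l(\m X')|^4\le K+KS$.

Let $\chi(\zeta)=(1-\zeta)\exp(\zeta+\zeta^2/2+\zeta^3/3)$. Then $\log|\chi(\zeta)|\le K|\zeta|^4$ for all $\zeta$, and $\log|\chi(\zeta)|\ge-K|\zeta|^4$ for $|\zeta|\le3/4$. The left side of the identity
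\[
\frac{\prod_l\chi(\lambda_l(\m X'))}{\prod_l\chi(\lambda_l(\m X))}
=\big(1-\ee_i^\top(\m I-\m X)^{-1}\m u\big)\exp\sum_{k=1}^3\frac{\tr(\m X')^k-\tr\m X^k}{k}
\]
thus has modulus at most $Ke^{KS}$. Each word in the expansion of $(\m X')^k-\m X^k$ contains $\m u\ee_i^\top$, so its trace is bounded in modulus by the product of the norms of its factors. Hence $|\tr(\m X')^k-\tr\m X^k|\le7^k$. It follows that $|\ee_i^\top(\m I-\m X)^{-1}\m u|\le Ke^{KS}$, and we maximise over $i$ and $\m u$.
\end{pf}

\subsection{Convergence with Stubborn Individuals}

\begin{theorem}\label{thm:safe}
Let $\m C$ satisfy Assumption~\ref{as:C}. There are $r_0,c,K>0$, depending only on $\m C$, such that the following hold for every $\alpha\ge0$ and every graph with a directed spanning tree.
\begin{enumerate}
\item If $\rho(\Lap)\le r_0(1+\alpha)$, then $\tau(\Lap,\alpha)\ge c(1+\alpha)\exp\big(-KS(\Lap)/(1+\alpha)^3\big)$.
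\item If $S(\Lap)\le c(1+\alpha)^3$, or if all eigenvalues of $\m C$ lie in $[0,1]$, then $\tau(\Lap,\alpha)=\infty$.
\end{enumerate}
\end{theorem}
\begin{pf}
A change of topic coordinates splits $\m C$ into an identity block and a block without the eigenvalue $1$. Each coordinate of the identity block obeys $\dot{\m y}=-(\Lap+\m B)\m y+\m B\m y(0)$. Its root part converges, being exponentially stable if some root is stubborn and an ordinary consensus process otherwise. The remaining part is exponentially stable with a convergent input. So it suffices to prove that $\m H_\lambda$ is Hurwitz for each eigenvalue $\lambda\ne1$ of $\m C$. For $\lambda=0$ this is clear. Choose $\theta\in(0,1]$ with $1-\RE(\lambda)\ge\theta$ for all $\lambda\neq1$, so that $1+\alpha-\RE(\lambda)\ge\theta(1+\alpha)$.

\emph{Item 1:} Suppose that $\m H_\lambda$ has an eigenvalue $s$ with $\RE(s)\ge0$, and put $z=-(s+1+\alpha-\lambda)/\lambda$. Then $\lambda(\Lap-z\m I)+\m B-\alpha\m I$ is singular and $|\lambda z|\ge\theta(1+\alpha)$. With $r_0=\theta/(2\rho(\m C))$ we have $|z|\ge2r_0(1+\alpha)\ge2\rho(\Lap)$. Theorem~\ref{thm:res} gives
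\[
\max_i|b_i-\alpha|\ge\frac{|\lambda|}{\|(z\m I-\Lap)^{-1}\|_\infty}
\ge\frac{\theta(1+\alpha)}{K}\exp\Big(-\frac{KS(\Lap)}{8r_0^3(1+\alpha)^3}\Big).
\]

\emph{Item 2:} If all $b_i\ge\alpha$, every point of a Ger\v{s}gorin disc of $\m H_\lambda$ has real part at most $-\theta(1+\alpha)+\bar l\,(|\lambda|-\RE(\lambda))$. This is negative if $\lambda\in[0,1)$. It is also negative if $S(\Lap)/(1+\alpha)^3$ is small, because Lemma~\ref{lem:trace} with $h=\bar l$ gives $3\bar l^{\,3}\le10S(\Lap)$.
\end{pf}

\section{Networks That One Stubborn Individual Destabilises}\label{sec:ex}

We now show that the exponents in Theorems~\ref{thm:res} and~\ref{thm:safe} have the right order. The construction has two parameters, a large even integer $W$ and a radius $R$. It produces a network with $O(WR^3)$ nodes and spectral radius $O(1/R)$ that is sensitive to perturbations of size $e^{-cW}$.

The network is a directed path with many triangles and one slow chain attached, and with feedback through its first node. The feedback cancels all the large eigenvalues. Stubbornness at one node of the path spoils the cancellation, and the path amplifies the error. Attaching nonnegative blocks to realise prescribed poles is a method of positive systems theory \cite{bf}. The difficulty here is that no block may bring a large eigenvalue which the feedback fails to cancel, and all feedback weights must be nonnegative.

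\subsection{An Entire Function of Order Three}

The eigenvalues to be cancelled will be the reciprocals of the zeros of the function $\Phi$ below. It is obtained by the classical Cauchy integral construction of entire functions that are large only in a prescribed region \cite[Part III]{ps}. Put
\[
\mathcal O=\{w:|\arg w|\ge\pi/6\}\cup\{w:|w|\le0.9\},\qquad \mathcal M=\{2,4,8,\dots\}.
\]

\begin{lemma}\label{lem:Phi}
For every sufficiently large even $W$ there are an entire function $\Phi$ with $\Phi(0)=1$ and a meromorphic function $D$, both real on the real axis, with the following properties.
\begin{enumerate}
\item[(a)] The zeros $x+y\jmath$ of $\Phi$ are simple and satisfy $x>0$ and $x^2-3y^2\ge0.98$. The real zeros are numbers $\sigma_k\in[k/W,(k+1)/W)$, one for each integer $k\ge W$. For $r\ge1/2$, at most $KWr^3$ zeros have modulus at most $r$. At the reciprocals of the zeros, the residues of $z\mapsto1/\Phi(1/z)$ have modulus at most $K$.
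\item[(b)] $|\Phi(w)|\le K\exp(100W(|w|+1)^3)$ for all $w$.
\item[(c)] The poles of $D$ are simple and form the set $\mathcal M$. For $m\in\mathcal M$, the residue $\nu_m$ of $z\mapsto D(1/z)$ at $1/m$ satisfies $c/(Wm^2)\le\nu_m\le K$. On $\mathcal O$,
\[
|D(w)-1|\le K/W,\qquad |1/\Phi(w)-D(w)|\le Ke^{-W}/(1+|w|).
\]
\item[(d)] For $r\ge1/2$, the interval $[r,1.1r]$ contains a \emph{good radius}. This means a number $R$ such that $D$ and $1/\Phi$ have no pole on $|w|=R$, and the mean of $|D|+1/|\Phi|$ on that circle is at most $K$.
\end{enumerate}
\end{lemma}
\begin{pf}
\emph{Step 1: a first function.} Write $w=x+y\jmath$ and let $F(w)=\exp(100W(w^3-w))\cos(\pi Ww)$. Then
\begin{equation}\label{eq:F}
\log|F(w)|\le W\big[100x(x^2-3y^2-1)+\pi|y|\big].
\end{equation}
For $\xi>0$ put $\varphi_\xi(w)=\frac1{2\pi\jmath}\int_{\xi-\jmath\infty}^{\xi+\jmath\infty}\frac{F(u)}{u-w}\,du$. By Cauchy's theorem, $f(w)=1+\varphi_\xi(w)$ is independent of the choice of $\xi>\max(x,0)$. It is an entire function, real on the real axis, and
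\[
f=1+\varphi_{1/2}\quad(x\le1/4),\qquad f=1+F+\varphi_{1/8}\quad(x>1/4).
\]
On the lines $x=1/8$ and $x=1/2$, the bracket in \eqref{eq:F} is at most $-2-y^2$. So in the stated regions the two integrals and their derivatives are bounded by $Ke^{-2W}/(1+|w|)$.

Let $w\in\mathcal O$ and $x>1/4$. The bracket in \eqref{eq:F} is at most $-25-9|y|$ if $|y|>x$. It is at most $-96x$ if $x/\sqrt3\le|y|\le x$, and at most $-17x$ in the remaining case, where $|w|\le0.9$. In each case it is at most $-2-|w|$. Hence, for large $W$,
\begin{equation}\label{eq:f}
|f(w)-1|\le \frac{e^{-W}}{1+|w|}\quad(w\in\mathcal O),\qquad |f(w)|\le2+e^{100W|w|^3}\quad(w\in\mathbb C).
\end{equation}
By Jensen's formula, for $|\zeta|\le1/2$ and $r\ge1/2$ the equation $f(w)=\zeta$ has at most $KWr^3$ solutions with $|w|\le r$.

\emph{Step 2: where $f$ is small.} Let $\mathcal Z=\{w:|f(w)|\le1/2\}$. A point of $\mathcal Z$ lies outside $\mathcal O$ and has $1/3\le|F|\le2$. Then \eqref{eq:F} and $|y|\le x/\sqrt3$ give $x^2-3y^2\ge0.98$. If $x\ge0.98$ and $W|y|\le1/4$, direct substitution gives
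\begin{equation}\label{eq:axis}
\big|e^{100W(w^3-w)}\big|\ \begin{cases}\ge e^{30x^2}&\text{if }Wx\ge W+3/8,\\ \le e^{-30}&\text{if }Wx\le W-3/8.\end{cases}
\end{equation}
For integers $k$, let $\mathcal B_k$ be the disc $|Ww-k-\tfrac12|\le\tfrac18$. For $k\ge W$, \eqref{eq:axis} and Rouch\'e's theorem show that $f$ has exactly one zero in $\mathcal B_k$, which is real by symmetry. There are no other real zeros. Indeed, at a real zero $F\in[-2,-1/3]$. Since $W$ is even, the sign excludes $|Wx-W|\le3/8$, and \eqref{eq:axis} then places the zero in some $\mathcal B_k$ with $k\ge W$. By \eqref{eq:axis} also, $\mathcal Z$ has distance at least $1/(4W)$ from $\mathcal M$.

On $\mathcal Z$ we have $F'/F=W[100(3w^2-1)-\pi\tan(\pi Ww)]$ and $190|w|^2\le100|3w^2-1|\le410|w|^2$. Outside all the discs $\mathcal B_k$, $|\tan(\pi Ww)|\le3$. If $w\in\mathcal Z\cap\mathcal B_k$, then \eqref{eq:axis} forces $k\ge W$ and $|\tan(\pi Ww)|\ge e^{30x^2}/4$. In both cases $|F'/F|\ge100W|w|^2$, so
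\begin{equation}\label{eq:fprime}
|f'(w)|\ge W|w|^2\qquad(w\in\mathcal Z).
\end{equation}

\emph{Step 3: moving a few zeros.} For $m\in\mathcal M$ let $m'$ be the zero of $f$ in $\mathcal B_{Wm}$, so that $3/8\le W(m'-m)\le5/8$. Define
\[
D(w)=f(0)\prod_{m\in\mathcal M}\frac{1-w/m'}{1-w/m}
=f(0)\prod_{m\in\mathcal M}\frac m{m'}\Big(1-\frac{m'-m}{w-m}\Big),\qquad \Phi=f/D .
\]
The zeros of $\Phi$ are those of $f$, with each $m'$ replaced by $m$. Let $d(w)$ be the distance from $w$ to $\mathcal M$. The sum of $1/|w-m|$, omitting a nearest $m$, is at most $K$. Therefore $|D|\le K(1+1/(Wd))$ everywhere, and $|D-1|\le K/W$ on $\mathcal O$, where $d\ge1$. In the same way, $\nu_m=(1/m-1/m')(1+O(1/W))$. With \eqref{eq:f}, this proves (c).

We have $|D|\le K$ on $\mathcal Z$ and $|f(m)|>1/2$ for $m\in\mathcal M$. With \eqref{eq:fprime}, this bounds the residues and completes (a). At distance at least $1/4$ from all the points $m'$ we have $|1/D|\le K$. So (b) follows from \eqref{eq:f} and the maximum principle.

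For (d), let $\mathcal A$ be the annulus $r\le|w|\le1.1r$. The area integral of $|D|$ over $\mathcal A$ is at most $Kr^2$. Off $\mathcal Z$ we have $1/|\Phi|\le2|D|$, and on $\mathcal Z$ we have $1/|\Phi|\le K/|f|$. The substitution $\zeta=f(w)$, with \eqref{eq:fprime} and the count in Step 1, gives
\[
\iint_{\mathcal A\cap\mathcal Z}\frac1{|f|}\le\frac{KWr^3}{(Wr^2)^2}\iint_{|\zeta|\le1/2}\frac1{|\zeta|}\le Kr^2 .
\]
Averaging over the radius proves (d).
\end{pf}

\subsection{Construction of the Network}

Fix a good radius $R\ge2$. Put $\varepsilon=1/R$ and $a=\Lambda\varepsilon$, where $\Lambda\ge2$ is an absolute constant chosen below. The constants $K,c$ in this subsection do not depend on $\Lambda$.

\paragraph{The transfer function.} Let
\[
E(z)=\frac{z+2a}{z+a},\qquad \Delta(z)=\frac{E(z)}{\Phi(1/z)} .
\]
Then $|E|\le3$ both for $\RE(z)\ge0$ and for $|z|=\varepsilon$. Let $\Pi$ be the set of reciprocals of the zeros of $\Phi$ in $|w|<R$. For $\mu\in\Pi$, the residue $\gamma_\mu$ of $\Delta$ at $\mu$ satisfies $0<|\gamma_\mu|\le K$. We set $\gamma_\mu=0$ for $0<\mu<\varepsilon$. The residue of $\Delta$ at $-a$ is $\gamma_*=a/\Phi(-1/a)\ge a/2$, by Lemma~\ref{lem:Phi}(c). Since $\Delta(\infty)=1$, for $|z|\ge\varepsilon$ we can write
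\begin{equation}\label{eq:pf}
1-\Delta(z)=\sum_{\mu\in\Pi}\frac{\gamma_\mu}{\mu-z}+\frac{\gamma_*}{-a-z}+\sum_{k\ge1}\eta_k(-z)^{-k}
\end{equation}
with real $\eta_k$. The simple fractions are holomorphic in $|z|\le\varepsilon$. Cauchy's formula on $|z|=\varepsilon$ and Lemma~\ref{lem:Phi}(d) therefore give $|\eta_k|\le K\varepsilon^k$. For large $\Lambda$ it follows that
\begin{equation}\label{eq:eta}
\tilde\eta_k:=\eta_k+\gamma_*a^{k-1}\ge a^k/4\qquad(k\ge1).
\end{equation}
Choose any integer $N'\ge100WR^3$, and let $g(z)$ be the right side of \eqref{eq:pf} with the last sum stopped at $k=N'$. For $|z|\ge3a$, Lemma~\ref{lem:Phi}(b) and $|E(z)|\ge1/2$ give, for large $W$,
\begin{equation}\label{eq:trunc}
|1-g(z)-\Delta(z)|\le K6^{-N'}<ce^{-100WR^3}\le|\Delta(z)| .
\end{equation}
Thus $1-g$ has no zero in $|z|\ge3a$. We will realise it in the form
\begin{equation}\label{eq:real}
g(z)=\ee_1^\top(\m G-z\m I)^{-1}\m p,
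\end{equation}
with a block upper triangular $Z$-matrix $\m G$ and a vector $\m p\ge0$.

\paragraph{The path.} List the zeros of $\Phi$ with positive imaginary part and modulus less than $R$ as $w_1,w_2,\dots$, in order of nondecreasing modulus. Put $v_\ell=1/w_\ell$. A triangle with eigenvalues $v_\ell,\bar v_\ell$ has a third, real eigenvalue, so we reserve a real zero of $\Phi$ for it. Define
\[
k_\ell=2\big(\lceil25W|w_\ell|^3\rceil+\ell\big),\qquad h_\ell=1/\sigma_{k_\ell}.
\]
The $k_\ell$ are distinct and even. Since $\ell\le KW|w_\ell|^3$,
\begin{equation}\label{eq:host}
49|w_\ell|\le50|w_\ell|^3\le1/h_\ell\le K|w_\ell|^3 .
\end{equation}
Let $\bar k$ be the least odd integer exceeding $2WR$ and all $k_\ell$. Let $t_1<\dots<t_N$ be the numbers $\sigma_k$, $W\le k\le\bar k$, that have not been reserved. Then $N\le KWR^3$. Put
\[
P_j(z)=\prod_{l\le j}(1-t_lz),\qquad T_j=\sum_{l\le j}t_l ,
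\]
with $P_0=1$ and $T_0=0$. For $j\ge1$ we have $1\le t_j\le T_j\le Wt_j^2$. Since no odd index is reserved, $T_{j-1}\ge cWt_j^2$ whenever $t_j\ge1.2$. If $|\arg z|\le\pi/6$ and $0<t|z|\le3/2$, then $|1-tz|^2\le1-(\sqrt3-3/2)t|z|$. Hence
\begin{equation}\label{eq:P}
|P_l(z)|\le e^{-T_l|z|/10}\qquad\text{if }|\arg z|\le\pi/6,\ t_j|z|\le3/2\text{ and }l\le j.
\end{equation}

The first $N$ nodes form a path, with $G_{jj}=1/t_j$ and, for $j<N$, $G_{j,j+1}=-1/t_j$. The $j$th entry of $\ee_1^\top(\m G-z\m I)^{-1}$ is then $t_j/P_j(z)$. All other nodes belong to diagonal blocks. To \emph{attach a block $\m N$ at $J$ with input $\m y\ge0$} means to add $-\m y^\top/t_J$ to row $J$ of $\m G$, in the columns of that block. If $\m q$ is the part of $\m p$ on the block, this contributes $\m y^\top(\m N-z\m I)^{-1}\m q/P_J(z)$ to \eqref{eq:real}. We distribute $g$ between the path and the blocks using Newton's expansion
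\begin{equation}\label{eq:newton}
\frac1{\mu-z}=\sum_{j\le J}P_{j-1}(\mu)\frac{t_j}{P_j(z)}+\frac{P_J(\mu)}{P_J(z)(\mu-z)} .
\end{equation}
This follows by induction on $J$, and holds also with a square matrix in place of $\mu$. The sum contributes to the entries $p_1,\dots,p_J$ of $\m p$, and the remainder must be supplied by a block. For $\mu\in\Pi$ of the form $1/t_l$ we take $J=N$, and the remainder vanishes.

\paragraph{The triangles.} Let $\m S$ be a $3\times3$ cyclic shift. For $\beta,\beta'\ge0$, the $Z$-matrix $h\m I+\beta(\m I-\m S)+\beta'(\m I-\m S^2)$ has eigenvalues $h$ and $h+\frac32(\beta+\beta')\pm\frac{\sqrt3}2(\beta-\beta')\jmath$. These can be made equal to $h,v,\bar v$ whenever $|\arg(v-h)|\le\pi/6$, as in \cite{ll}. The condition holds for $h_\ell$ and $v_\ell$, because with $w_\ell=x+y\jmath$,
\[
\frac{x-\sqrt3y}{|w_\ell|^2}\ge\frac{x^2-3y^2}{2|w_\ell|^3}\ge\frac{0.49}{|w_\ell|^3}\ge h_\ell .
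\]
We obtain an irreducible block $\m N_\ell$. Its left eigenvectors for $h_\ell,v_\ell,\bar v_\ell$ are $\m 1,\m f,\bar{\m f}$, where $\m f=(1,e^{2\pi\jmath/3},e^{4\pi\jmath/3})^\top$. Set $\m p$ equal to $(1,0,0)^\top$ on this block.

Let $J_\ell$ be the last index with $t_{J_\ell}\le\frac32|w_\ell|$, and put
\[
\psi_\ell=\gamma_{v_\ell}P_{J_\ell}(v_\ell)\ne0,\qquad \gamma'_\ell=2|\psi_\ell|/P_{J_\ell}(h_\ell).
\]
By \eqref{eq:host}, $P_{J_\ell}(h_\ell)\ge\exp(-2T_{J_\ell}/(49|w_\ell|))$. Also $T_{J_\ell}\ge cW|w_\ell|^2$. So \eqref{eq:P} gives
\begin{equation}\label{eq:gp}
0<\gamma'_\ell\le Ke^{-cW|w_\ell|}.
\end{equation}
Attach $\m N_\ell$ at $J_\ell$ with the nonnegative, nonzero input $2|\psi_\ell|\m 1+\psi_\ell\m f+\bar\psi_\ell\bar{\m f}$. This supplies the remainders in \eqref{eq:newton}, with $J=J_\ell$, of the terms of $g$ at $v_\ell$ and $\bar v_\ell$, and of $\gamma'_\ell/(h_\ell-z)$.

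The term $(\gamma_{h_\ell}-\gamma'_\ell)/(h_\ell-z)$ is left over. If $t_l<1/h_\ell<t_{l+1}$, then $P_l(h_\ell)>0>P_{l+1}(h_\ell)$. We can therefore choose $J'_\ell\in\{l,l+1\}$ such that the input $(\gamma_{h_\ell}-\gamma'_\ell)P_{J'_\ell}(h_\ell)\m 1$ is nonnegative. Attach the same block a second time, at $J'_\ell\ge J_\ell$, with this input. This supplies the remainder of the leftover term.

\paragraph{The slow chain.} Let $\m A$ be the matrix of order $N'+1$ with ones on the superdiagonal, $a$ as its last diagonal entry, and zeros elsewhere. Let $\m q=(\tilde\eta_1,\dots,\tilde\eta_{N'},\gamma_*a^{N'})^\top>0$. Then
\[
\ee_1^\top(-\m A-z\m I)^{-1}\m q=\frac{\gamma_*}{-a-z}+\sum_{k\le N'}\eta_k(-z)^{-k}.
\]
Attach $-\m A$ at $N$ with input $P_N(-\m A)^\top\ee_1$, and set $\m p=\m q$ on this block. Since $P_j(-\m A)\ge\m I$ for all $j$, the input is at least $\ee_1$. By \eqref{eq:eta}, the corresponding contribution to $p_j$ is
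\begin{equation}\label{eq:sj}
s_j=\ee_1^\top P_{j-1}(-\m A)\m q\ge\Lambda\varepsilon/4 .
\end{equation}

\paragraph{The weights on the path.} All terms of $g$ are now accounted for. Thus \eqref{eq:real} holds with
\begin{equation}\label{eq:pj}
p_j=s_j+\sum_{\mu\in\Pi_j}\gamma_\mu P_{j-1}(\mu)-\sum_{\ell:\,J_\ell<j\le J'_\ell}\gamma'_\ell P_{j-1}(h_\ell)\qquad(1\le j\le N).
\end{equation}
Here $\Pi_j$ consists of the reserved points $h_\ell\in\Pi$ with $j\le J'_\ell$, and of the unreserved $\mu\in\Pi$ with $t_j|\mu|\le3/2$. (Points $1/t_l$ with $l<j$ may be included, since $P_{j-1}$ vanishes there.) In particular,
\begin{equation}\label{eq:Pij}
\{\mu\in\Pi:t_j|\mu|\le1\}\subseteq\Pi_j\subseteq\{\mu\in\Pi:t_j|\mu|\le3/2\},
\end{equation}
and $\Pi_j=\Pi$ if $t_j<1.2$. The residues $\gamma_\mu$ have no fixed sign. The next lemma shows that the weights are nevertheless positive. This is why zeros were moved in Lemma~\ref{lem:Phi}.

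\begin{lemma}\label{lem:pos}
There are absolute constants $\Lambda$, $W_0$ and $c$ such that $p_j\ge c/(WT_j^2)$ for $1\le j\le N$, whenever $W\ge W_0$.
\end{lemma}
\begin{pf}
Call a quantity \emph{negligible} if its modulus is at most
\[
Ke^{-W}T_j^{-2}+KWt_j^3\exp(-cWt_j^{1/3}).
\]
Since $t_j\ge1$ and $T_j\le Wt_j^2$, such a quantity is $o(1/(WT_j^2))$ as $W\to\infty$, uniformly in $j$ and $R$.

If $j\le J'_\ell$, then $0\le P_{j-1}(h_\ell)\le1$, and $|w_\ell|\ge ct_j^{1/3}$ by \eqref{eq:host}. By \eqref{eq:gp} and the count in Lemma~\ref{lem:Phi}(a), the last sum in \eqref{eq:pj} is negligible.

Choose a good radius $R_j\in[\frac23t_j,\frac{11}{15}t_j]$, and let
\[
\Omega=\{z:\varepsilon<|z|<1/R_j,\ |\arg z|<\pi/6\}.
\]
If $t_j<1.2$, then $R_j<0.9$ and $\Pi_j=\Pi=\Pi\cap\Omega$. If $t_j\ge1.2$, then \eqref{eq:P} gives
\begin{equation}\label{eq:band}
|P_{j-1}(z)|\le e^{-cWt_j}\qquad\text{for }|\arg z|\le\pi/6,\quad 1\le t_j|z|\le3/2 .
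\end{equation}
By \eqref{eq:Pij}, the sets $\Pi_j$ and $\Pi\cap\Omega$ differ only within this region, which contains at most $KWt_j^3$ points of $\Pi$. In either case, replacing $\Pi_j$ by $\Pi\cap\Omega$ in \eqref{eq:pj} causes a negligible error.

Suppose that $\Omega$ is nonempty. The residue theorem gives
\begin{align}
\sum_{\mu\in\Pi\cap\Omega}\gamma_\mu P_{j-1}(\mu)
={}&\sum_{m\in\mathcal M,\ R_j<m<R}\nu_mE(1/m)P_{j-1}(1/m)\nonumber\\
&+\frac1{2\pi\jmath}\oint_{\partial\Omega}\Big(\frac1{\Phi(1/z)}-D(1/z)\Big)E(z)P_{j-1}(z)\,dz .\label{eq:contour}
\end{align}
We bound the integral using \eqref{eq:P} and Lemma~\ref{lem:Phi}(c),(d). The two radial sides contribute at most
\[
Ke^{-W}\int_0^{3/(2t_j)}xe^{-T_{j-1}x/10}\,dx\le Ke^{-W}T_j^{-2}.
\]
The outer arc contributes at most $Ke^{-W}$ if $t_j<1.2$, since then $1/z\in\mathcal O$. Otherwise it contributes at most $Ke^{-cWt_j}$, by \eqref{eq:band}. These three parts are negligible. The inner arc contributes at most $K_0\varepsilon$, for an absolute constant $K_0$. We now fix $\Lambda\ge4(K_0+1)$, large enough for \eqref{eq:eta}.

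In the sum over $m$, the terms with $m\ge t_j$ are nonnegative. There is at most one other term, and it is negligible by \eqref{eq:band}. Using \eqref{eq:sj} and $E(1/m)\ge1$, we conclude that, up to a negligible error,
\[
p_j\ge\varepsilon+\sum_{m\in\mathcal M,\ t_j\le m<R}\nu_mP_{j-1}(1/m).
\]
This also holds when $\Omega$ is empty, since the sum is then empty. Take $m\in\mathcal M$ with $2T_j\le m\le4T_j$. Then $P_{j-1}(1/m)\ge1-T_j/m\ge1/2$. If $m<R$, its term is at least $c/(WT_j^2)$. Otherwise $\varepsilon\ge1/(4T_j)$, which gives the same bound. For large $W$ the negligible errors are less than half of this bound.
\end{pf}

\begin{lemma}\label{lem:M}
For $W\ge W_0$, the matrix $\m M=\m G-\m p\ee_1^\top$ is an irreducible $Z$-matrix with $\rho(\m M)<3a$. There is an absolute constant $K_1$ such that its order can be any integer $n\ge K_1WR^3$.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:pos}, $\m p\ge0$. Following nonzero entries from row to column, one can pass from node $1$ to every node through $\m G$, and back to node $1$ through $\m G$ and $\m p$. So $\m M$ is an irreducible $Z$-matrix. The path and triangles have at most $KWR^3$ nodes, and $N'\ge100WR^3$ is arbitrary. By \eqref{eq:real},
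\begin{equation}\label{eq:det}
\det(\m M-z\m I)=\det(\m G-z\m I)\,(1-g(z)).
\end{equation}
The eigenvalues of $\m G$ are $0$, $-a$, and the numbers $1/t_j,h_\ell,v_\ell,\bar v_\ell$. Those with modulus at least $3a$ are algebraically simple and belong to $\Pi$, so each is cancelled by a pole of $g$. By \eqref{eq:trunc}, the product \eqref{eq:det} has no zero in $|z|\ge3a$.
\end{pf}

\subsection{Divergence with One Stubborn Individual}

\begin{theorem}\label{thm:fragile}
Let $\mathcal V\subset\mathbb C$ be an open set that meets the circle $|1-z|=1$. There are $r_0,c,K>0$, depending only on $\mathcal V$, with the following property. If $0<r\le r_0$ and $nr^3\ge K$, there are a strongly connected graph on $n$ nodes with $\rho(\Lap)\le r$ and a node $i$ such that $\Lap+\delta\ee_i\ee_i^\top$ has an eigenvalue in $\mathcal V$ for every complex $\delta$ with $|\delta|\ge\exp(-cnr^3)$.
\end{theorem}
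\begin{pf}
Constants in this proof may depend on $\mathcal V$. A nonzero point of the circle has $|z|=2\cos(\arg z)$, so its reciprocal is interior to $\mathcal O$. Choose an open disc $V$, centred on the circle and of radius at most $1/2$, whose closure lies in $\mathcal V\setminus\{0\}$ and is mapped into $\mathcal O$ by $z\mapsto1/z$. Choose $s\in(0,1/10)$ and closed discs $V_1,V_2\subset V$ such that
\[
|1-z|\ge1+3s\ \text{ on }V_1,\qquad |1-z|\le1-4s\ \text{ on }V_2 .
\]
Let $U$ be the disc $|1-z|\le1-3s$. Let $\omega$ be given by (F3) for $U$, $V_2$ and the set $|1-z|\le1/2$.

Put $J=\lfloor sW/4\rfloor$ and $i=J+1$. For large $W$ we have $1\le t_l\le1+s/3$ for $l\le i$, and no block is attached at these nodes. For such $l$,
\begin{equation}\label{eq:factors}
|1-t_lz|\ge1+t_ls\ \text{ on }V_1,\qquad |1-t_lz|\ge0.4\ \text{ on }V,\qquad |1-t_lz|\le1-2s\ \text{ on }U .
\end{equation}
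We claim that there are $R_0,W_1$ such that, for $R\ge R_0$ and $W\ge W_1$, the matrix $\m M+\delta\ee_i\ee_i^\top$ has an eigenvalue in $V$ whenever $|\delta|\ge e^{-sJ/2}$.

Let $u(z)=\sum_{j\le J}p_jt_j/P_j(z)$. Deleting node $i$ cuts the path and replaces $g$ by $u$ in \eqref{eq:real}. Expanding in row $i$ therefore gives
\[
\det(\m M+\delta\ee_i\ee_i^\top-z\m I)=\frac{\det(\m G-z\m I)}{1/t_i-z}\,\Psi(z),\qquad
\Psi=(1/t_i-z)(1-g)+\delta(1-u).
\]
So we need a zero of $\Psi$ in $V$.

For large $R$, \eqref{eq:trunc} and Lemma~\ref{lem:Phi}(c) give $|g|\le K(a+1/W)$ on $V\cup\{-s\}$. For real $z<-a$, the $Z$-matrix $\m G-z\m I$ has its spectrum in the open right half-plane, so its inverse is nonnegative and $u(z)\le g(z)$. Also $g(-3a)<1$, since $1-g$ has no zero or pole on $(-\infty,-3a]$ and tends to $1$ at infinity. Hence
\begin{equation}\label{eq:u}
\sum_{j\le J}p_jt_j\le P_J(-3a)\le e^{4aJ},\qquad |u|\le u(-s)\le K(a+1/W)\ \text{ on }V_1 .
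\end{equation}
Thus $\Psi=1/t_i-z+\delta+(1+|\delta|)\,O(a+1/W)$ on $V_1$. Fix two distinct interior points of $V_1$. If $R_0$ and $W$ are large, then $|\Psi|\ge c(1+|\delta|)$ at one of them, whatever the value of $\delta$. Fix such an $R_0$, large enough that also $4a\le\omega s/2$.

Suppose the claim fails. Then there is a sequence of instances with $W\to\infty$, $R\ge R_0$ and $|\delta|\ge e^{-sJ/2}$, in which $\Psi$ has no zero in $V$. The functions
\[
J^{-1}\log\big(|\Psi|/(1+|\delta|)\big)
\]
are harmonic on $V$, and are uniformly bounded above by \eqref{eq:factors} and \eqref{eq:u}. They are at most $K/J$ on $V_1$, and at least $-K/J$ at one of the two fixed points. By (F2), a subsequence converges locally uniformly to a harmonic function. The limit is nonpositive on $V_1$ and vanishes at an interior point of $V_1$, so it vanishes on all of $V$.

Along this subsequence, on $V_2$ we have $|u|\le(1+1/|\delta|)e^{o(J)}\le e^{sJ/2+o(J)}$. By \eqref{eq:factors}, the polynomial
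\[
q=uP_J=\sum_{j\le J}p_jt_j\prod_{j<l\le J}(1-t_lz)
\]
eventually satisfies $|q|\le e^{-sJ}$ on $V_2$. By \eqref{eq:factors} and \eqref{eq:u}, it satisfies $|q|\le e^{4aJ}$ on $U$. Then (F3) gives $|q(1/t_J)|\le e^{-\omega sJ/2}$. But $q(1/t_J)=p_Jt_J\ge cW^{-3}$ by Lemma~\ref{lem:pos}. This contradiction proves the claim.

It remains to turn $\m M$ into a Laplacian. Given $r$ and $n$, choose a good radius $R\in[6\Lambda/r,\,6.6\Lambda/r]$. Let $W$ be the largest even integer with $K_1WR^3\le n$. If $r$ is small and $nr^3$ is large, the claim applies and $W\ge cnr^3$. Take $\m M$ of order $n$. The Perron--Frobenius theorem gives $\m y>0$ and a real $\mu_0$ with $\m M\m y=\mu_0\m y$, and $|\mu_0|<3a$. With $\m Y=\diag(\m y)$, the matrix
\[
\Lap=\m Y^{-1}(\m M-\mu_0\m I)\m Y
\]
is an irreducible Laplacian with $\rho(\Lap)<6a\le r$. Since $\m Y$ commutes with $\ee_i\ee_i^\top$, the matrix $\Lap+\delta\ee_i\ee_i^\top$ has an eigenvalue in $V-\mu_0$. This set lies in $\mathcal V$ when $r$ is small.
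\end{pf}

For these networks, $\|(z\m I-\Lap)^{-1}\|_\infty\ge\exp(cnr^3)$ at some $z\in\mathcal V$, while $S(\Lap)\le nr^3$. Taking $\mathcal V=\{|z|>1\}$ shows that the exponent in Theorem~\ref{thm:res} is sharp up to its constant. We now return to the opinion dynamics.

\begin{theorem}\label{thm:div}
Let $\m C$ satisfy Assumption~\ref{as:C} and have an eigenvalue outside $[0,1]$. There are $r_0,c,K>0$, depending only on $\m C$, with the following property. Let $\alpha\ge0$, $0<r\le r_0$ and $nr^3\ge K$. Then there are a strongly connected network of $n$ individuals with $\rho(\Lap)\le(1+\alpha)r$ and an individual $i$ such that:
\begin{enumerate}
\item If all $b_j=\alpha$, the system converges. If also $\alpha=0$, it reaches a consensus.
\item If $b_j=\alpha$ for $j\ne i$, the system diverges for every $b_i\ge\alpha+(1+\alpha)\exp(-cnr^3)$.
\end{enumerate}
\end{theorem}
\begin{pf}
Let $\lambda\notin[0,1]$ be an eigenvalue of $\m C$. Since $\RE(\lambda)<1$, the number $\theta=|\lambda|-\RE(\lambda)$ is positive. It is the maximum of $\RE(-\lambda z)$ on $|1-z|=1$, so $\mathcal V=\{z:\RE(-\lambda z)>\theta/2\}$ meets that circle. Put $\Gamma=2(1+|\lambda|)/\theta$. Apply Theorem~\ref{thm:fragile} with $r/\Gamma$ in place of $r$ to obtain $\Lap_0$ and $i$, and let $\Lap=\Gamma(1+\alpha)\Lap_0$.

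\emph{Item 1:} For small $r_0$, convergence follows from Theorem~\ref{thm:safe}. If $\alpha=0$, its proof shows that the coordinates in the identity block of $\m C$ reach a consensus and that the others tend to zero.

\emph{Item 2:} With $\delta=(b_i-\alpha)/(\lambda\Gamma(1+\alpha))$, equation \eqref{eq:Hl} reads
\[
\m H_\lambda=(\lambda-1-\alpha)\m I-\lambda\Gamma(1+\alpha)(\Lap_0+\delta\ee_i\ee_i^\top).
\]
After decreasing $c$ and increasing $K$, the hypothesis on $b_i$ makes $|\delta|$ large enough for Theorem~\ref{thm:fragile}. So $\m H_\lambda$ has an eigenvalue with real part greater than $\RE(\lambda)-1-\alpha+(1+|\lambda|)(1+\alpha)\ge0$, and the system diverges.
\end{pf}

\subsection{Discussion of the Three Regimes}

Let $\tau^*(n,r,\alpha)$ be the infimum of $\tau(\Lap,\alpha)$ over all networks of $n$ individuals that have a directed spanning tree and satisfy $\rho(\Lap)\le(1+\alpha)r$.

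\begin{corollary}\label{cor:main}
Let $\m C$ satisfy Assumption~\ref{as:C} and have an eigenvalue outside $[0,1]$. There are $r_0,c,K>0$, depending only on $\m C$, such that for all $n$, all $\alpha\ge0$ and all $0<r\le r_0$,
\begin{align*}
&\tau^*(n,r,\alpha)=\infty&&\text{if }nr^3\le c,\\
&e^{-Knr^3}\le\frac{\tau^*(n,r,\alpha)}{1+\alpha}\le e^{-cnr^3}&&\text{if }nr^3\ge K .
\end{align*}
\end{corollary}
\begin{pf}
Combine Theorems~\ref{thm:safe} and~\ref{thm:div} with $S(\Lap)\le(1+\alpha)^3nr^3$. When $nr^3$ is large, the constant prefactor in Theorem~\ref{thm:safe} is absorbed in the exponent.
\end{pf}

The eigenvalue hypothesis is necessary, by Item 2 of Theorem~\ref{thm:safe}. It holds for the logic matrix simulated in \cite{ye}, whose eigenvalues are $1$ and approximately $0.15\pm0.75\jmath$. Under this hypothesis, the three regimes of \cite{ye} can be quantified as follows.

\emph{Slightly stubborn individuals.} For $\alpha=0$ and any fixed $r\le r_0$, the worst-case tolerance is exponentially small in $n$. This is so although the nonzero eigenvalues of $\Lap$ may be as small as one likes. To tolerate a prescribed small stubbornness $\delta$ on all networks of $n$ individuals, the admissible spectral radius has order $(\log(1/\delta)/n)^{1/3}$, provided this quantity is small.

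\emph{Nearly equal stubbornness.} For a fixed bound on $\rho(\Lap)$, a common level $\alpha$ divides the exponent by $(1+\alpha)^3$, within the range of the corollary.

\emph{Very stubborn individuals.} If $\rho(\Lap)\le\varrho$, the condition $1+\min_ib_i\ge Kn^{1/3}\varrho$ guarantees convergence, by Item 2 of Theorem~\ref{thm:safe}. If $n$ and $n^{1/3}\varrho$ are large, the condition $1+\min_ib_i\ge cn^{1/3}\varrho$ does not, by Theorem~\ref{thm:div} with $1+\alpha=cn^{1/3}\varrho$.

The cubes in $S(\Lap)$ cannot be replaced by a higher power. Taking $\alpha=0$ and $nr^3=(\log n)^2$ in Theorem~\ref{thm:div} gives networks with $\sum_i|\lambda_i(\Lap)|^p\to0$ for every $p>3$, whose tolerance decays faster than any power of $n$.

\section{Conclusions}\label{sec:con}

For Model 1 of \cite{ye}, under the hypotheses of Corollary~\ref{cor:main}, the worst-case tolerance to stubbornness is governed by $nr^3$. It is infinite when this number is small, and decays exponentially in it when it is large. We have not matched the constants in the exponent or located the transition exactly. Nor have we treated networks that reach a consensus with $r>r_0$. The examples use finely tuned weights, and it remains to be seen how much larger the tolerance is when all edges have equal weight.

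\end{document}
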